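\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\re{{\mathbb{R}}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\title{\bf An Iterated-Logarithm Law for Fixed-Step Momentum Methods
Started at Rest on Ill-Conditioned Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hagedorn and Jarre bounded the number of fixed steps that the methods of Polyak
and Nesterov need to reduce the Euclidean error for a strictly convex quadratic
function by a factor $\epsilon$. This paper determines how far such a bound can
be lowered. It covers all methods with $p$ momentum terms and constant
coefficients that start at rest, return a fixed convex combination of their last
$p+1$ iterates, and keep the required accuracy in all later steps. The
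coefficients may be tuned to $\epsilon$ and to eigenvalue bounds with ratio
$\kappa$. For small $\epsilon$ and $\kappa\ge(\ln\ln\frac1\epsilon)^2$, the least
possible worst-case number of iterations is
$$
\Big(\ln\tfrac1\epsilon+\tfrac12\,\underbrace{\ln\cdots\ln}_{p+1}\tfrac1\epsilon
+O_p(1)\Big)\Big/\ln\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$
In this setting, therefore, every additional momentum term saves iterations,
although none improves Polyak's asymptotic rate, and no fixed number of terms
comes within $O(\sqrt\kappa)$ iterations of the Chebyshev method.
\end{abstract}

\noindent
{\bf Key words:} Multistep momentum method, lower complexity bound,
Chebyshev method, iterated logarithm

\section{Introduction}

Throughout, $f$ denotes a quadratic function on $\re^n$ with minimizer $x^*$
whose Hessian $H$ has its eigenvalues in a known interval
$[\underline m,\overline m]$, where $0<\underline m<\overline m$. Set
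$$
\kappa:=\overline m/\underline m,\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
A ``Fixed-Step Method'' with $p\ge1$ momentum terms and real coefficients
$\alpha_i,\beta_i$ evaluates $g^k:=\nabla f(x^k)$ for $k\ge0$ and sets
$$
x^{k+1}=x^k+\sum_{i=1}^p\beta_i\,(x^{k+1-i}-x^{k-i})-\sum_{i=0}^p\alpha_i\,g^{k-i}.
\leqno(FSM)
$$
It is always started at rest, that is, $x^k:=x^0$ and $g^k:=0$ for $k<0$.
Its output is
$$
\bar x^k:=\sum_{i=0}^p\omega_i\,x^{k-i}\qquad\hbox{with fixed }\ \omega_i\ge0,
\quad \sum_{i=0}^p\omega_i=1.
$$
The case $p=1$ contains the heavy ball method \cite{polyak} and Nesterov's method
with constant momentum \cite{nesterov}, with the initialization and the output
$\frac12(x^{k-1}+x^k)$ used by Hagedorn and Jarre \cite{hj}.

Let $N_p(\kappa,\epsilon)$ be the least $N$ for which some choice of
$\alpha_i,\beta_i,\omega_i$, depending on $\underline m,\overline m,\epsilon$,
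guarantees
\begin{equation}\label{goal}
\|\bar x^k-x^*\|_2\le\epsilon\,\|x^0-x^*\|_2\qquad\hbox{for all }k\ge N
\end{equation}
and all $n$, $f$, $x^0$. The heavy ball bound of \cite{hj} reads
$N_1\le1+\lceil\sqrt{2\kappa}\,\ln\frac2\epsilon\rceil$ for $\kappa\ge28$ and
$\epsilon\le1/\kappa$. The Chebyshev method, whose coefficients change in every
step, needs at most $\lceil\ln\frac2\epsilon/\ln\frac1q\rceil$ steps, and
$1/\ln\frac1q\le\frac12\sqrt\kappa$.

The main difficulty in \cite{hj} comes from the \emph{critical components}, for
which two eigenvalues of the iteration matrix nearly coincide. The results below
show that these components cause a loss for every method $(FSM)$, and they give
its size.

\subsection{Main Results}

Write $\ell_0(x):=x$ and $\ell_{j+1}(x):=\ln\ell_j(x)$.

\begin{theorem}\label{thm1}
For every $p\ge1$ there are constants $\epsilon_p>0$ and $C_p$ such that for
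$0<\epsilon\le\epsilon_p$ and $\kappa\ge(\ln\ln\frac1\epsilon)^2$,
$$
N_p(\kappa,\epsilon)\ \ge\
\frac{\ln\frac1\epsilon+\frac12\,\ell_{p+1}(\frac1\epsilon)-C_p}{\ln(1/q)}.
$$
\end{theorem}

\begin{theorem}\label{thm2}
There are absolute constants $t_0$ and $C$ such that for $p\ge1$,
$\ell_p(\frac1\epsilon)\ge t_0$ and $\kappa\ge(\ln\ln\frac1\epsilon)^2$,
$$
N_p(\kappa,\epsilon)\ \le\
\frac{\ln\frac1\epsilon+\frac12\,\ell_{p+1}(\frac1\epsilon)+C}{\ln(1/q)}.
$$
This bound is achieved by an explicit method with output $\bar x^k=x^k$.
\end{theorem}

The leading term is classical, and the contribution lies in the second term.
For fixed $p$, for $\epsilon\to0$ and for $\kappa$ in the stated range, the best
method $(FSM)$ needs
$$
\big(\tfrac14+o(1)\big)\sqrt\kappa\;\ell_{p+1}(\tfrac1\epsilon)
$$
more iterations than the Chebyshev method. In particular, two momentum terms then
beat every tuning of the two methods in \cite{hj}, three terms beat two, and so
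on. The excess is never $O(\sqrt\kappa)$ for a fixed $p$. It is $O(\sqrt\kappa)$
for the largest $p$ admitted in Theorem~\ref{thm2}, and this $p$ is at most the
number of logarithms needed to bring $1/\epsilon$ below~$1$.
The role of the assumptions is discussed in Section~\ref{sec.note}.

\subsection{Related work}

The comparison of stationary two-step methods with the Chebyshev method goes back
to Golub and Varga \cite{gv}. With Polyak's parameters and a shortened first
step, the worst-case relative error is $(1+k\frac{1-q^2}{1+q^2})q^k$. Liu and
Belkin \cite{lb} derive exact formulas of this type also for Nesterov's method.
The factor $k$ leads to
$(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+O(1))/\ln\frac1q$ iterations.
Such formulas concern particular parameters and give no lower bound for others.

Lower bounds for stationary methods with longer memory were studied in
\cite{ass}. The results closest to Theorem~\ref{thm1} are those of Ugrinovskii,
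Petersen and Shames \cite{ups} and of Wu, Chen, Jovanovi\'c and Georgiou
\cite{wcjg}. They show that no amount of memory yields a worst-case asymptotic
rate below $q$. An asymptotic rate does not distinguish between different values
of $p$, nor between $(FSM)$ and the Chebyshev method.

The transient growth of momentum methods is analyzed in \cite{dkp,msj}, and its
reduction by averaging in \cite{dm}. For non-quadratic functions other obstacles
to acceleration arise, see \cite{gtd}.

Several tools below are standard. A multistep method is described by one rational
function, as in \cite{nv,ups,wcjg}. The Bernstein--Walsh inequality, the
two-constants theorem and Harnack's inequality can be found in \cite{ransford}.
Averaging the logarithm of an amplitude against harmonic measure is Szeg\H o's
idea from the theory of extremal polynomials, see \cite{widom}.

\section{Analysis of $(FSM)$}

The argument is organized as follows.
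\begin{enumerate}
\item Section~\ref{sec.poly} encodes a method by a rational function of degree at
most $p+1$. Polyak's method uses two poles, so $p-1$ poles are free.
\item Section~\ref{sec.upper} places the free poles so that they damp the
critical components on $p-1$ different scales. This proves Theorem~\ref{thm2}.
\item Sections~\ref{sec.tail} and \ref{sec.close} show that a method violating
Theorem~\ref{thm1} is a small perturbation of Polyak's method, away from its poles.
\item Section~\ref{sec.main} turns the error bound into two inequalities for this
perturbation.
\item Section~\ref{sec.poles} shows that they force a pole on each of $p-1$
scales, and Section~\ref{sec.end} bounds the error that remains.
\end{enumerate}
The letters $C,c$ denote positive constants that may change from line to line,
and $A\asymp B$ means $cB\le A\le CB$. Contour integrals include the factor
$1/(2\pi i)$.

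\subsection{The error polynomials}\label{sec.poly}

After scaling, $[\underline m,\overline m]=[1,\kappa]$. Put $a:=\kappa^{-1/2}$, so
that $q=\frac{1-a}{1+a}$. There are polynomials $P_j$ and
$Q_j=\sum_i\omega_iP_{j-i}$ (with $P_j:=1$ for $j<0$) such that
$$
x^j-x^*=P_j(H)(x^0-x^*),\qquad \bar x^j-x^*=Q_j(H)(x^0-x^*).
$$
They have degree at most $j$ and value $1$ at $0$. Condition \eqref{goal} says
that $|Q_j|\le\epsilon$ on $[1,\kappa]$ for all $j\ge N$.
With $A(z):=1-\sum_i\beta_iz^i$ and $B(z):=\sum_i\alpha_iz^i$, summation of
$(FSM)$ gives
\begin{equation}\label{gen}
\sum_{j\ge0}P_j(\lambda)z^j=\frac{A}{(1-z)A+\lambda zB}
=\frac1{1-z}\,\frac{\Lambda}{\Lambda-\lambda},\qquad
\Lambda(z):=-\frac{(1-z)A(z)}{zB(z)}.
\end{equation}
The case $B\equiv0$, in which the method does not move, is excluded.
Conversely, every real rational function $\Lambda$ of degree at most $p+1$ with
$\Lambda(0)=\infty$ and $\Lambda(1)=0$ has this form and thus defines a method.
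If $\Lambda(z)=\lambda$, then $y=1/z$ is an eigenvalue of the iteration.

\subsection{Selecting the parameters}\label{sec.upper}

In this section $t:=\ln\frac1\epsilon$, $\delta:=1/t$ and $K:=1000$. By
assumption, $\ell_{p-1}(t)\ge t_0$ and $a\le1/\ln t$. All constants are absolute,
and all estimates hold once $t_0$ is large enough. For $1\le i<p$ let
$$
w_i:=2^{i+1-p},\qquad b_i:=\frac{w_i}{K\ell_i(t)},\qquad\hbox{and put}\quad
s(\sigma):=\sum_{i=1}^{p-1}\frac{w_ib_i}{\sigma+b_i}.
$$
Since $\ell_{i-1}(t)\ge4\ell_i(t)$, one has $p\le\ln t$, $b_{i+1}\ge8b_i$ and
$1/(K\ell_i(t)^2)\le b_i\le1/K$. Moreover $|s(\sigma)|\le4$ whenever
$|\sigma+b_i|\ge b_i/2$ for all $i$. Define $h,\gamma,\varrho,r$ by
$$
\frac h{2+h}=(1-K\delta)\,a,\qquad \gamma:=K\delta,\qquad
\varrho:=\frac{1-\gamma}{1+h},\qquad r:=\gamma+\varrho=\frac{1+\gamma h}{1+h}.
$$
Then $\frac23\ln\frac1q\le h\le3/\ln t$ and $\ln\frac1r=(1-O(\delta))\ln\frac1q$.
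The method is given by
$$
\Lambda:=\frac{W(1)-W(\sigma)}{W(1)+K\delta},\qquad
W(\sigma):=\frac{\sigma^2}{1+h\sigma}-\delta s(\sigma),\qquad
\frac1z=y=\gamma+\varrho\,(1+h\sigma).
$$
This function of $z$ has degree $p+1$, a pole at $0$ and a zero at $1$.

Fix $\lambda\in[1,\kappa]$. The equation $\Lambda=\lambda$ reads
$W(\sigma)=-\nu^2$, where $\nu>0$ and
$\nu^2=\lambda(W(1)+K\delta)-W(1)\ge K\delta$. From
$\frac1{1+h}-\delta\le W(1)\le\frac1{1+h}$ it follows that
$$
W(1)+\frac{4(1-\delta)}{h^2}\ \ge\ \frac{(1-2\delta)\,\kappa}{(1-K\delta)^2(1+h)}
\ \ge\ \kappa\,(W(1)+K\delta).
$$
Hence $c_\nu:=\sqrt{1-h^2\nu^2/4}\ge\sqrt\delta$. Distinguishing $h\nu\le1$ and
$h\nu>1$ also gives $\nu c_\nu\ge\sqrt\delta$. It is shown next that
$W=-\nu^2$ has $p+1$ distinct solutions. Partial fractions in \eqref{gen} then
yield
\begin{equation}\label{modes}
P_j(\lambda)=\sum_{W(\sigma)=-\nu^2}\frac{W(1)+\nu^2}{(1-\sigma)W'(\sigma)}\;y^j .
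\end{equation}

\emph{Real solutions.} As $\sigma\downarrow-b_i$, $W$ tends to $-\infty$, whereas
$W(-b_i/2)\ge b_i^2/4-4\delta>0$. So each of the $p-1$ disjoint intervals
$(-b_i,-b_i/2)$ contains a solution. At this solution,
$$
\frac{\delta w_ib_i}{\sigma+b_i}\ge\nu^2+\frac{b_i^2}4-4\delta
\ge\frac{b_i^2(1+\nu^2)}5,
$$
and therefore
$$
W'(\sigma)\ge\frac{\delta w_ib_i}{(\sigma+b_i)^2}-1
\ge\frac{b_i^3(1+\nu^2)^2}{25\,\delta}-1\ge p\,(1+\nu^2).
$$
Since $0<y<r$, these solutions together contribute at most $r^j$ to \eqref{modes}.

\emph{The complex pair.} For complex $v$ with $|v-\nu^2|\le4\delta$ put
$$
\zeta:=\sqrt{1-h^2v/4}+\tfrac i2h\sqrt v,\qquad \sigma(v):=i\sqrt v\,\zeta .
$$
Then $1+h\sigma=\zeta^2$ and $\sigma^2/(1+h\sigma)=-v$. The two square roots
differ from $c_\nu$ and $\nu$ by a relative error of at most $1/400$. So
$\sigma(v)$ lies within $\nu/100$ of the point $i\nu c_\nu-h\nu^2/2$, which has
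modulus $\nu$. This implies $|\sigma+b_i|\ge b_i/2$, because
$\Re\sigma\ge-|\sigma|/2$ for $\nu\le4$ and $|\sigma|\ge3$ otherwise.
Thus $v\mapsto\nu^2-\delta s(\sigma(v))$ maps the disc into itself, and by
Brouwer's theorem it has a fixed point. The associated $\sigma$ solves
$W(\sigma)=-\nu^2$ and satisfies $\Im\sigma\ge0.9\,\nu c_\nu-2h\delta>0$. Together
with $\bar\sigma$ it completes the list of solutions. Furthermore,
$$
|W'(\sigma)|\ \ge\ 2\,|\zeta|^{-2}\big|\sqrt v\sqrt{1-h^2v/4}\,\big|-8K\delta\ln t
\ \ge\ \nu c_\nu .
$$

Let $\xi:=1+h\sigma$. As $\sigma^2/(1+h\sigma)=(\xi+\xi^{-1}-2)/h^2$, the equation
$\Im W(\sigma)=0$ becomes
$$
|\xi|^{-2}=1+h\delta\sum_i\frac{w_ib_i}{|\sigma+b_i|^2}.
$$
Hence $1-|\xi|^2\ge h\delta D/4$ with $D:=\sum_iw_ib_i/(\nu^2+b_i^2)$. In
particular $\Re\sigma\le0$, so $|1-\sigma|\ge\max\{1,|\sigma|\}$. Expanding
$|\gamma+\varrho\xi|^2$ gives
$$
\frac{|y|^2}{r^2}=1-\frac\varrho r(1-|\xi|^2)-\frac{\gamma\varrho}{r^2}h^2|\sigma|^2
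\ \le\ 1-\frac{h\delta}5\,(D+Kh\nu^2).
$$
For $j\ge t/\ln\frac1q$ one has $jh\delta\ge\frac23$. The pair then contributes at
most $C\,\Gamma\,r^j$ to \eqref{modes}, where
$$
\Gamma:=\frac{1+\nu}{\nu c_\nu}\,\exp\Big(-\frac{D+Kh\nu^2}{15}\Big).
$$
With $b_0:=\sqrt\delta<\nu$ there are four cases.
\begin{itemize}
\item If $\nu\ge1/h$, then $\Gamma\le2\sqrt t\,e^{-K/(15h)}\le C$.
\item If $1\le\nu\le1/h$, then $c_\nu\ge\frac12$ and $\Gamma\le C$.
\item If $b_{i-1}<\nu\le b_i$ with $1\le i<p$, then $D\ge K\ell_i(t)/2$. So
$e^{-D/15}\le\ell_{i-1}(t)^{-2}\le Kb_{i-1}\le K\nu$ and $\Gamma\le C$.
\item If $b_{p-1}<\nu\le1$, then $\Gamma\le C\sqrt{\ell_{p-1}(t)}$. For $p=1$ this
follows from $\nu\ge\sqrt\delta$. For $p\ge2$ it follows from
$e^{-D/15}\le C/\sqrt D$ and $D\ge b_{p-1}/(2\nu^2)$.
\end{itemize}
Altogether, $|P_j|\le C\sqrt{\ell_{p-1}(t)}\,r^j$ on $[1,\kappa]$ for all
$j\ge t/\ln\frac1q$. The right side is at most $e^{-t}$ as soon as
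$j\ln\frac1q\ge t+\frac12\ell_p(t)+C$. This proves Theorem~\ref{thm2}.
\hfill$\square$

\subsection{The tail of the error sequence}\label{sec.tail}

The notation introduced in Section~\ref{sec.upper} is now discarded. Suppose that
Theorem~\ref{thm1} fails for some $p$. Then there is a sequence of data
$(\epsilon,\kappa,k)$ and of methods with $\epsilon\to0$ and
$\kappa\ge(\ln\ln\frac1\epsilon)^2$, such that $|Q_j|\le\epsilon$ on $[1,\kappa]$
for all $j\ge k$, and such that $E:=\epsilon q^{-k}$ satisfies
$\ln E-\frac12\ell_{p+1}(\frac1\epsilon)\to-\infty$. The index of the sequence is
suppressed and subsequences are taken freely. Constants may depend on $p$ and on
the sequence, and all claims refer to its sufficiently late members.

Put $t:=2ak$ and
$$
\lambda(\mu):=\frac{1-\mu}{1-a^2\mu},\qquad
\theta(\sigma):=\frac{\operatorname{artanh}(a\sigma)}a,\qquad
y(\sigma):=q\,\frac{1+a\sigma}{1-a\sigma}=q\,e^{2a\theta(\sigma)} .
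$$
The map $u\mapsto\lambda(u^2)$ sends the imaginary axis onto $[1,\kappa)$. The
function $Q_j(\lambda(u^2))\,(q/y(u))^j$ is analytic on the closed right
half-plane, including $\infty$. The maximum principle gives the Bernstein--Walsh
inequality
\begin{equation}\label{bw}
|Q_j(\lambda(u^2))|\le\epsilon\,|y(u)/q|^j\qquad(j\ge k,\ \Re u\ge0).
\end{equation}
At $u=1$ it shows $E\ge1$. As $a\to0$, it follows that $t\sim\ln\frac1\epsilon$
and
\begin{equation}\label{hyp}
a\le2/\ln t,\qquad 1\le E\le\sqrt t,\qquad \ln E-\tfrac12\ell_p(t)\to-\infty .
\end{equation}
The aim is to contradict the last relation.

From now on $z=1/y(\sigma)$. Define $\Phi$ by
$\lambda(\Phi(\sigma))=\Lambda(z)$. It is a nonconstant real rational function of
degree at most $p+1$. (For Polyak's optimal parameters, $\Phi(\sigma)=\sigma^2$.)
By \eqref{gen}, the tail
$$
T_\mu(\sigma):=2a\sum_{j\ge k}Q_j(\lambda(\mu))\,z^{j-k}
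$$
is a polynomial in $z$ of degree at most $p$, divided by
$(1-z)A+\lambda(\mu)zB$. So it is rational in $\sigma$ of degree at most $p+1$.
Since $1-z=\frac{2a(\sigma-1)}{(1-a)(1+a\sigma)}$, formula \eqref{gen} also yields
\begin{equation}\label{rep}
T_\mu(\sigma)=(1-a^2\mu)\,y(\sigma)^k\,g(\sigma)\,\frac{Y_\mu(\sigma)}{\sigma-1}
+\hbox{(a polynomial in $z$ and $1/z$)},
\end{equation}
where
$$
Y_\mu:=\frac{1-\Phi}{\mu-\Phi},\qquad
g(\sigma):=\frac{1+a\sigma}{1+a}\sum_i\omega_iz^i .
$$
Let $R:=c\ln t$, with $c$ so small that $|a\sigma|\le\frac1{10}$ and
$|g(\sigma)-1|\le\frac12$ for $|\sigma|\le5R$. In this disc $\Re\theta(\sigma)$
equals $\Re\sigma$ times a factor in $[\frac12,2]$, and $T_\mu$ can have poles
only at $1$ and at solutions of $\Phi=\mu$.

Let $2\le r\le R$, $|u|\le r$ and $\Re u\ge0$. For $\sigma\in[4r,5r]$,
$$
|z\,y(u)/q|=e^{-2a(\theta(\sigma)-\theta(1)-\Re\theta(u))}\le e^{-2ar}.
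$$
So by \eqref{bw} the series converges there, and
\begin{equation}\label{T1}
|T_{u^2}(\sigma)|\le CE\,|y(u)|^k/r\qquad(\sigma\in[4r,5r]).
\end{equation}
This bound is extended by a crude inequality of Remez type. Its proof, and that of
Lemma~\ref{wind}, are in the Appendix.

\begin{lemma}\label{remez}
Let $\varphi$ be rational of degree at most $d$, and let $|\varphi|\le1$ on a
subset of $[-10,10]$ of measure at least $c_0>0$. Then, with $C=C(d,c_0)$,
$$
|\varphi(\sigma)|\le C\,(1+|\sigma|)^{2d}\,
\min\{1,\dist(\sigma,\hbox{\rm poles of }\varphi)\}^{-d}.
$$
\end{lemma}

Applied to $\sigma\mapsto T_{u^2}(r\sigma)$, the lemma gives for $|\sigma|\le5r$
\begin{equation}\label{T2}
|T_{u^2}(\sigma)|\le\frac{CE\,|y(u)|^k}r\,
\min\Big\{1,\frac{\dist(\sigma,\hbox{poles of }T_{u^2})}r\Big\}^{-p-1}.
\end{equation}

A method may have eigenvalues of modulus well above $q$ whose coefficients are
tiny. The next lemma shows that their total contribution is harmless.

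\begin{lemma}\label{wind}
Let $\mu_0\in[-4,-1]$, $|\mu|\le R^2$ and $Z:=(\mu-\Phi)/(\mu_0-\Phi)$. Let
$\Omega\subset\{|\sigma|\le3R,\ \Re\sigma\ge t^{-1/2}\}$ be a domain bounded by
finitely many segments and circular arcs of total length $O(R)$. Assume that
$\partial\Omega$ has distance at least $1/t$ from $1$ and from the solutions of
$\Phi=\mu_0$, that $|Z|\ge1/t$ on $\partial\Omega$, and that $Z$ has total winding
number zero along $\partial\Omega$. Then
$|\oint_{\partial\Omega}T_\mu\,d\sigma|\le\epsilon\,t^C$.
\end{lemma}

\subsection{A fast method is close to Polyak's method}\label{sec.close}

Let $\Delta(\sigma):=\Phi(\sigma)-\sigma^2$ and $\eta:=(\ln t)/t$. This section
proves that
\begin{equation}\label{close}
\Delta=O(\eta)\quad\hbox{on a fixed real interval near }1 .
\end{equation}

Normalize the joint coefficient vector of the numerator and denominator of $\Phi$
and let it converge. Then $\Phi\to\Phi_\infty$ locally uniformly in the spherical
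metric outside a finite set $\mathcal Z$. Here $\Phi_\infty$ is a real rational
function or the constant $\infty$. By \eqref{rep} and \eqref{T1} with $r=2$, the
function $\Phi$ takes no value $\mu\ne1$ with $|\mu|\le4$ on $[8,10]$. Being
continuous and nonconstant, it satisfies $|\Phi|>4$ there. Hence
$\Phi_\infty\not\equiv1$.

Choose a closed disc $D$ about $1$ that contains, apart from its center, no point
of $\mathcal Z$ and no solution of $\Phi_\infty=1$. Choose a closed disc $U$ about
$1$ with $u^2\notin\Phi_\infty(\partial D)$ for $u\in U$. Both radii are taken
below $\frac12$. The function
$$
J(u):=y(u)^{-k}\oint_{\partial D}T_{u^2}\,d\sigma
$$
is analytic on $U$. By \eqref{T2}, $|J|\le CE$, and by \eqref{rep},
$J(1)=1-a^2$.

Let $U'\subset U$ be a closed disc with real center on which $u^2$ avoids $1$,
$\Phi_\infty(1)$ and the critical values of $\Phi_\infty$. Let $U''$ be the
concentric disc of half the radius. The two-constants theorem and \eqref{hyp}
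imply
\begin{equation}\label{two}
\max_{U''}|J|\ge t^{-C}.
\end{equation}
For $u\in U'$, the solutions of $\Phi_\infty=u^2$ in $D$ form finitely many
(possibly no) analytic branches. These avoid $1$, $\partial D$ and each other. By
Hurwitz's theorem they are uniform limits of analytic branches $\sigma_i(u)$ of
solutions of $\Phi=u^2$.

Fix $\mu_0\in[-4,-1]$ different from $\Phi_\infty(1)$. Fix a small closed disc
$D'\subset D$ about $1$ on which $\Phi_\infty$ omits $\mu_0$ and all $u^2$ with
$u\in U'$. Lemma~\ref{wind} applies to $D'$, because on $\partial D'$ the function
$Z$ converges to a function without zeros or poles in $D'$. The poles of $T_{u^2}$
in $D\setminus D'$ are the $\sigma_i(u)$. Therefore, on $U'$,
$$
J=\sum_iJ_i+O(e^{-t/5}),\qquad
J_i(u):=y(u)^{-k}\operatorname{Res}_{\sigma_i(u)}T_{u^2}.
$$
By \eqref{rep}, $|J_i(u)|\asymp\exp\big(t\Re[\theta(\sigma_i(u))-\theta(u)]\big)$.
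By \eqref{T2} on a circle of small fixed radius about $\sigma_i(u)$, also
$|J_i|\le CE$.

In view of \eqref{two} there is an index $i$ for which the harmonic function
$\Re[\theta(\sigma_i(u))-\theta(u)]$ is at most $C\eta$ on $U'$ and at least
$-C\eta$ at some point of $U''$. Harnack's inequality and the interior estimate
for the conjugate function give
$$
\theta(\sigma_i(u))-\theta(u)=i\tau+O(\eta)\quad\hbox{on }U''
$$
with a real $\tau$ that does not depend on $u$. Since $\theta$ tends to the
identity, $\Phi_\infty(\sigma)=(\sigma-i\lim\tau)^2$. As $\Phi_\infty$ is real,
$\Phi_\infty(\sigma)=\sigma^2$. So there is only one branch, and by symmetry it is
real for real $u$. Hence $\tau=O(\eta)$ and $\sigma_i(u)=u+O(\eta)$ on $U''$,
which proves \eqref{close}.

\subsection{The contribution of the main eigenvalue}\label{sec.main}

The degree of $\Delta$ is at most $d:=p+3$. Put
$\rho:=t^{-1/(20d)}\ge t^{-1/80}$. By \eqref{close} and Lemma~\ref{remez}, for
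every fixed $c>0$,
\begin{equation}\label{small}
|\Delta(\sigma)|\le t^{-4/5}\qquad\hbox{if }|\sigma|\le5R\ \hbox{ and }\
\dist(\sigma,\hbox{poles of }\Phi)\ge c\rho^2 .
\end{equation}
There are at most $p+1$ poles. So one can choose $R'\in[2R,3R]$ and
$x\in[\rho^2,2\rho^2]$ such that their distance from the circle $|\sigma|=R'$ is
at least $cR$, and their distance from the line $\Re\sigma=x$ is at least
$c\rho^2$. Within distance $cR/2$ of the circle, $|\Phi|\ge2R^2$. By \eqref{T2}
with $r=R$, the function
$$
F(u):=y(u)^{-k}\oint_{|\sigma|=R'}T_{u^2}\,d\sigma\qquad(|u|\le R,\ \Re u\ge0)
$$
is therefore analytic with $|F|\le C_0E$ for a constant $C_0$. Also $F(1)=1-a^2$.
Thus
$$
V:=\ln\big(C_0E/|F|\big)
$$
is nonnegative and superharmonic, $V(\bar u)=V(u)$, and $V(1)=\ln E+O(1)$.

Call $\nu\in[\rho,R/2]$ \emph{regular} if $u:=\rho+i\nu$ has distance at least
$\rho$ from the poles of $\Phi$. For such $\nu$, split the disc $|\sigma|<R'$ into
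the part $\Omega_-$ where $\Re\sigma<x$, the disc $D_u$ of radius $\rho/2$ about
$u$, and the rest $\Omega_+$. On all three boundaries \eqref{small} holds and
$|\sigma^2-u^2|\ge\rho^2/2$. Note that $|y(u)|^k\ge q^ke^{t\rho/2}$.

On $\partial\Omega_-$ the first term of \eqref{rep} is at most
$t^Cq^ke^{4t\rho^2}$ in modulus, and the second integrates to zero.

On $\partial\Omega_+$, and within distance $1/t$ of it, $|\sigma^2+1|\ge\rho^2/2$.
With $\mu_0=-1$ it follows that $Z=(1+o(1))(\sigma^2-u^2)/(\sigma^2+1)$ on
$\partial\Omega_+$. This quotient has no zeros or poles in $\Omega_+$, so
Lemma~\ref{wind} applies. Together, $\Omega_-$ and $\Omega_+$ contribute
$O(e^{-t\rho/3})$ to $F(u)$.

By Rouch\'e's theorem, $D_u$ contains exactly one solution $\sigma$ of $\Phi=u^2$.
It satisfies $\sigma-u=-\Delta(\sigma)/(\sigma+u)=O(t^{-4/5}/\rho)$. Cauchy's
estimate gives $\Delta'=O(t^{-4/5}/\rho)$ within $\rho/4$ of $u$. Hence
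$\Phi'(\sigma)=2u(1+o(1))$ and
$\sigma-u=-\Delta(u)/(2u)+O(t^{-8/5}\rho^{-3})$, and consequently
$$
t\,[\theta(\sigma)-\theta(u)]=-G(u)+o(1),\qquad
G(u):=\frac{t\,\Delta(u)}{2u\,(1-a^2u^2)} .
$$
By \eqref{rep}, this solution contributes a term of modulus
$\asymp|1+1/u|\,e^{-\Re G(u)}$ to $F(u)$. The term dominates, because
$|G(u)|\le t^{1/5}/\rho=o(t\rho)$. Define the even rational function
$$
S(\nu):=\ln E+\tfrac12\big(G(\rho+i\nu)+G(\rho-i\nu)\big),
$$
whose degree is bounded in terms of $p$. For regular $\nu$ it has been shown that
$V(u)=S(\nu)-\ln|1+1/u|+O(1)$. Since $V\ge0$, this yields
\begin{equation}\label{sandwich}
\max\{0,\ln\tfrac1\nu\}-C\ \le\ S(\nu)\ \le\ V(\rho+i\nu)+\ln(1+\tfrac1\nu)+C .
\end{equation}
The left inequality says that critical components, those with small $\nu$, need
additional damping.

The total amount of damping is limited by superharmonicity. Apply the mean value
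inequality at $u=1$ in the half-disc $\{\Re u>\rho,\ |u-\rho|<R/2\}$ and discard
the arc. This gives
\begin{equation}\label{budget}
\int_0^{R/2}V(\rho+i\nu)\,\chi(\nu)\,d\nu\le\ln E+C,\qquad
\chi(\nu):=\frac2\pi\Big(\frac{x_1}{x_1^2+\nu^2}-\frac{x_2}{x_2^2+\nu^2}\Big),
\end{equation}
where $x_1:=1-\rho$ and $x_2:=R^2/(4x_1)$. Here $\chi/2$ is the density of
harmonic measure on the diameter, obtained by reflection in the arc. It satisfies
$0\le\chi\le C/(1+\nu^2)$, $\chi\ge c$ on $[0,1]$, and
$1-C/R\le\int_0^{R/2}\chi\le1$.

\subsection{One pole for each logarithm}\label{sec.poles}

Put
$$
\nu_0:=1/\ell_p(t),\qquad M:=1+\int_0^{\nu_0}V(\rho+i\nu)\,d\nu .
$$
By \eqref{hyp} and \eqref{budget}, $1\le M\le C\ell_p(t)$.

Let $8\rho\le b\le\nu_0$, and suppose that $\Phi$ has no pole with modulus in
$[b/8,8b]$. Then all $\nu\in[b/2,b]$ are regular, and \eqref{sandwich} gives
$\int_{b/2}^b|S|\le CM$. So $|S|\le CM/b$ on at least half of this interval. The
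finite poles of $S$ are among the points $\pm i(\varpi-\rho)$, where $\varpi$ is
$0$, $\pm1/a$ or a pole of $\Phi$. None of them has modulus in $[b/4,4b]$.
Lemma~\ref{remez}, applied to $\nu\mapsto S(b\nu)$, shows that
\begin{equation}\label{circle}
|S(\nu)|\le CM/b\qquad\hbox{for all complex $\nu$ with }|\nu|=b .
\end{equation}

For a large constant $K$ define
$$
b_0:=\rho,\qquad b_j:=KM/\ell_j(t)\quad(1\le j<p).
$$
Then $b_{j-1}=o(b_j)$ and $b_{p-1}=o(\nu_0)$. Moreover
$\ln(1/b_{j-1})\ge c\,\ell_j(t)$ with $c$ independent of $K$. The claim is that
\begin{equation}\label{chain}
\hbox{$\Phi$ has a pole in each annulus $b_{j-1}<|\sigma|<b_j$, \ $1\le j<p$.}
\end{equation}
Suppose that the $j$-th annulus contains no pole. Then \eqref{circle} holds for
$b:=9b_{j-1}$ and for $b':=b_j/9$, and $S$ is analytic between these two circles.
Its Laurent series has only even powers, so Cauchy's estimates give
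$$
|S(\nu)|\le CM/b'+CMb/\nu^2\qquad(2b\le\nu\le b'/2).
$$
At the regular point $\nu=\sqrt{bb'}$ this bound and \eqref{sandwich} imply
$$
c\,\ell_j(t)\ \le\ S(\nu)\ \le\ CM/b'\ =\ 9C\,\ell_j(t)/K .
$$
The constants $c,C$ do not depend on $K$. For large $K$ this is a contradiction,
and \eqref{chain} follows.

\subsection{The remaining error}\label{sec.end}

By \eqref{small}, $\Phi$ has winding number $2$ along $|\sigma|=R'$. It has at most
$p+1$ zeros, hence at most $p-1$ poles inside this circle. These are exactly the
poles in \eqref{chain}. Removing their principal parts from $\Phi$ leaves a
function $\Phi_1=\mathcal N/\mathcal D$, where $\deg\mathcal N\le2$ and
$\mathcal D=1+d_1\sigma+d_2\sigma^2$.

By \eqref{close} and Lemma~\ref{remez}, $\Delta=O(\eta)$ on $|\sigma|=1$. So
$\Phi_1-\sigma^2$ has Taylor coefficients $O(\eta)$. The polynomial
$$
\Pi:=\mathcal N-\sigma^2\mathcal D=\mathcal D\,(\Phi_1-\sigma^2)
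$$
has degree at most $4$ and coefficients $O(\eta(1+|d_1|+|d_2|))$. Two of them are
$-d_1$ and $-d_2$. Hence all of them are $O(\eta)$, and
$\Phi_1-\sigma^2=\Pi+O(\eta^2R^5|\sigma|)$ for $|\sigma|\le R$.

Let $G_0$ be the sum of the principal parts of $G$ at $0$ and at the poles in
\eqref{chain}. It follows that
$$
G(u)-G_0(u)=\frac{e_0+e_1u+e_2u^2+e_3u^3}{1-a^2u^2}+o(1)\qquad(|u|\le R).
$$
The $e_i$ are real, and they are $O(\ln t)$ because $G=O(\ln t)$ on the unit
circle. A shift of $u$ by $\rho$ changes the fraction by $o(1)$. With
$S_0(\nu):=\frac12(G_0(\rho+i\nu)+G_0(\rho-i\nu))$ one obtains on $[0,R/2]$
$$
S(\nu)=S_0(\nu)+s(\nu)+o(1),\qquad s(\nu):=s_0+\frac{s_1\nu^2}{1+a^2\nu^2},
$$
where $s_0=\ln E+e_0=O(R)$ and $s_1=-e_2-a^2e_0$.

Now let $b:=9b_{p-1}$, so that \eqref{circle} holds. The function $S_0$ consists of
the negative powers in the Laurent series of $S$ on $|\nu|=b$. Therefore
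\begin{equation}\label{inner}
|S_0(\nu)|\le CMb/\nu^2\qquad(\nu\ge2b).
\end{equation}
All $\nu\in[2b,R/2]$ are regular. At $\nu=R/2$, \eqref{sandwich} gives
$s(R/2)\ge-C$, and thus $s_1\ge-C/R$. Also $Mb/\nu_0^2\to0$. For
$0\le\nu_1\le\nu_0\le\nu\le R/2$ the right inequality in \eqref{sandwich} then
yields
$$
V(\rho+i\nu)\ \ge\ s(\nu_1)-C\nu^2/R-\ln(1+\tfrac1\nu)-C .
$$
Insert this into \eqref{budget}, and use the definition of $M$ on $[0,\nu_0]$. The
result is
$$
cM+s(\nu_1)\int_{\nu_0}^{R/2}\chi\ \le\ \ln E+C .
$$
The integral lies in $[1-C\nu_0,1]$, as $1/R=O(\nu_0)$. Since
$\ln E\le1/\nu_0$, it follows first that $s(\nu_1)\le C/\nu_0$, and then that
\begin{equation}\label{key}
\ln E\ \ge\ s(\nu_1)+cM-C\qquad\hbox{for all }\nu_1\in[0,\nu_0].
\end{equation}

For $p\ge2$ take $\nu_1:=\sqrt{Mb}=3M\sqrt{K/\ell_{p-1}(t)}$, which lies in
$[2b,\nu_0]$. By \eqref{sandwich} and \eqref{inner},
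$$
s(\nu_1)\ \ge\ \ln\tfrac1{\nu_1}-C\ \ge\ \tfrac12\ell_p(t)-\ln M-C .
$$
As $cM-\ln M$ is bounded below, \eqref{key} gives
\begin{equation}\label{final}
\ln E\ \ge\ \tfrac12\,\ell_p(t)-C .
\end{equation}
For $p=1$, the short step from \eqref{key} to \eqref{final} is carried out in the
Appendix. Inequality \eqref{final} contradicts \eqref{hyp}, and
Theorem~\ref{thm1} is proved. \hfill$\square$

\subsection{A note on the assumptions}\label{sec.note}

Theorem~\ref{thm1} depends on the start at rest and on the form of the output,
both of which are modeled on \cite{hj}. To see this, let $x^k$ be the heavy ball
iterates with Polyak's optimal parameters, and put $\tilde x^{-1}:=x^0$ and
$\tilde x^k:=x^k+q^2(\tilde x^{k-1}-x^{k-2})$. By \eqref{gen}, the error polynomial
of $\tilde x^k$ is
$$
2q^k\,\mathcal T_k\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)-q^{2k},
$$
where $\mathcal T_k$ is the Chebyshev polynomial. Its modulus on $[1,\kappa]$ is at
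most $3q^k$. The sequence $\tilde x^k$ also obeys a recursion $(FSM)$ with $p=2$,
though not one started at rest. So the lower bound extends neither to arbitrary
linear post-processing nor to arbitrary starting steps.

The proof of Theorem~\ref{thm1} uses \eqref{goal} for all $k\ge N$. It does not
cover methods that are accurate in one prescribed step only. The range
$\kappa<(\ln\ln\frac1\epsilon)^2$ is not treated. The methods of
Theorem~\ref{thm2} have $\alpha_0\approx4/\overline m$, like Polyak's, and do not
obey the step restriction $2/\overline m$ of \cite{hj}. The lower bound holds with
or without it. Finally, $C_p$ comes from a compactness argument and the constants
in Theorem~\ref{thm2} are large, so no numerical advantage at practical accuracies
is claimed.

\section{Conclusion}

For fixed-step methods started at rest, small $\epsilon$ and
$\kappa\ge(\ln\ln\frac1\epsilon)^2$, the best possible bound of the type proved in
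\cite{hj} has been determined up to $O_p(\sqrt\kappa)$ iterations. The critical
components cost about $\frac14\sqrt\kappa\,\ln\ln\frac1\epsilon$ iterations with
one momentum term, and each further term nests one more logarithm in this
expression.

\subsection*{Appendix}

\emph{Proof of Lemma~\ref{remez}.} Write $\varphi=\mathcal N/\mathcal D$ with
$\mathcal D(\sigma)=\prod_\varpi(\sigma-\varpi)/(1+|\varpi|)$, the product running
over the finite poles with multiplicity. Then $|\mathcal N|\le10^d$ on the given
set. This set contains $d+1$ points with mutual distances at least $c_0/(2d+2)$.
Lagrange interpolation gives $|\mathcal N(\sigma)|\le C(1+|\sigma|)^d$. The claim
follows from
$$
\frac{|\sigma-\varpi|}{1+|\varpi|}\ \ge\ \frac{\min\{1,|\sigma-\varpi|\}}{2+|\sigma|}.
\eqno\square
$$

\medskip\noindent
\emph{Proof of Lemma~\ref{wind}.} Since $\sqrt{\mu_0}$ is imaginary, \eqref{T2}
with $r=R$ gives $|T_{\mu_0}|\le\epsilon t^C$ on $\partial\Omega$. Put
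$$
\psi:=\frac{(\sigma-1)\,T_{\mu_0}}{(1-a^2\mu_0)\,y^kg},\qquad
\tilde Y:=Y_{\mu_0}-\psi .
$$
By \eqref{rep}, $\tilde Y/(\sigma-1)$ is analytic on $\overline\Omega$. On
$\partial\Omega$ one has $|y|^k\ge q^ke^{\sqrt t/2}$, so $|\psi|\le e^{-\sqrt t/3}$.
With $\vartheta:=(1-\mu)/(1-\mu_0)$, direct calculation shows
$$
Z=\vartheta+(1-\vartheta)Y_{\mu_0},\qquad Y_\mu=Y_{\mu_0}/Z .
$$
The function $\tilde Z:=\vartheta+(1-\vartheta)\tilde Y$ is analytic on
$\overline\Omega$ and equals $(1+o(1))Z$ on $\partial\Omega$. Its winding number is
zero, so it has no zero in $\Omega$. Now
$$
Y_\mu=\frac{\tilde Y}{\tilde Z}+\frac{\vartheta\,\psi}{Z\tilde Z}.
$$
Inserted into \eqref{rep}, the first summand gives an analytic function. Hence
$$
\oint_{\partial\Omega}T_\mu\,d\sigma=\frac{1-a^2\mu}{1-a^2\mu_0}
\oint_{\partial\Omega}\frac{\vartheta\,T_{\mu_0}}{Z\tilde Z}\,d\sigma
=O(\epsilon\,t^C).\eqno\square
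$$

\medskip\noindent
\emph{Proof of \eqref{final} for $p=1$.} Here $\Phi$ has no pole in $|\sigma|<R'$,
and
$$
\Delta(\sigma)=\delta_0+\delta_1\sigma+O(\eta|\sigma|^2)\qquad(|\sigma|\le\tfrac34)
$$
with real $\delta_0,\delta_1=O(\eta)$. So $G_0(u)=t\delta_0/(2u)$ and
$e_0=t\delta_1/2+o(1)$. Then $S_0(\nu)=t\delta_0\rho/(2\rho^2+2\nu^2)$, and
\eqref{inner} with $b=9\rho$ gives $|\delta_0|\le CM/t$. Inequality \eqref{key}
with $\nu_1=0$ gives $-t\delta_1/2\ge cM-C$.

Let $\nu_2:=K'\sqrt{M/t}$ with a large constant $K'$, and let
$\nu\in[\nu_2,2\nu_2]$. By Rouch\'e's theorem, $\Phi=-\nu^2$ has exactly two
solutions $\sigma,\bar\sigma$ of modulus at most $\frac34$, and
$|\sigma-i\nu|\le\nu/10$. The imaginary part of the equation reads
$(2\Re\sigma+\delta_1)\Im\sigma=O(\eta\nu^2)$. Therefore
$$
t\Re\theta(\sigma)=t\,(1+O(\nu^2))\Re\sigma=-t\delta_1/2+o(1)\ \ge\ cM-C .
$$
By \eqref{rep} and $\Phi'(\sigma)=2\sigma+O(\eta)$, the residue of $T_{-\nu^2}$ at
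$\sigma$ has modulus at least $c\,q^ke^{cM}/\nu$. Its argument is continuous in
$\nu$ and equals $t\Im\theta(\sigma)+O(1)$. It increases by at least
$t\nu_2/2\to\infty$ over the interval, so the residue is real for some $\nu$. For
this $\nu$ the residues at $\sigma$ and $\bar\sigma$ are equal. By \eqref{T2} with
$r=2$ on the circle of radius $\frac12$ about $0$, their sum has modulus at most
$CEq^k$. Hence $E\ge c\,e^{cM}\sqrt{t/M}\ge c\sqrt t$. \hfill$\square$

\end{document}
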